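\documentclass[11pt, letterpaper]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[]{algorithm2e}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Convergence of $K$-step Averaging Stochastic Gradient Descent: a Short Proof without Drift Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou and Cong on the convergence of $K$-step averaging stochastic gradient descent (K-AVG) for nonconvex objectives, with the original assumptions, stepsizes and constants. The proof never estimates how far the local iterates drift. It evaluates an explicit convex quadratic at the running average of the stochastic gradients, and one line of convexity handles each local step. The same computation sharpens the theorem, replacing a factor $K$ in the variance term by $1+\frac12+\dots+\frac1K$. For a smaller range of stepsizes it removes this factor.
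\end{abstract}

\section{Introduction}
Averaging models is a common way to run stochastic gradient descent (SGD) on many processors with little communication (e.g., see \cite{zinkevich2010,mcmahan2017}). In K-AVG, also known as local SGD, $P$ processors start from a common point, take $K$ steps of SGD each, and average the results. We call this a round.

The analysis of SGD goes back to \cite{robbins1951}. For smooth nonconvex objectives, \cite{ghadimi2013} bound the average squared gradient norm by summing the expected decrease of the objective over the steps. \cite{zhou2018} prove a bound of this kind for the synchronized iterates of K-AVG. The difficulty is that the gradients within a round are evaluated away from the synchronized point. They estimate this distance, the \emph{drift}, by the norms of all earlier local gradients, and then cancel those norms against negative terms in the descent inequality.

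Later analyses improve the dependence on $K$, and they too estimate a drift. \cite{stich2019}, for strongly convex objectives, follows the average of the local iterates at every step and bounds their distance from it. The shortest nonconvex argument of this type that we know is that of \cite{yu2019}, whose drift lemma assumes bounded second moments of the stochastic gradients. \cite{wangjoshi2018} need only bounded variance, but have a longer proof. Both bound an average over all steps, and discarding the unsynchronized steps multiplies the bound by $K$. \cite{karimireddy2020} and \cite{wang2020} treat the synchronized iterates and allow heterogeneous data, with drift lemmas, smaller stepsizes and other constants. We know of no proof of the exact statement of Zhou and Cong other than theirs.

We prove that statement without a drift estimate. Let $\bv_t$ collect, for each processor, the average of its first $t$ stochastic gradients in the round. We write down convex quadratics $\phi_1,\dots,\phi_K$ such that $t\phi_t(\bv_t)$ can increase only through the sampling noise. The first term of this sequence is explicit, and the last one bounds the change of the objective over the round. The theorem follows by comparing the two.

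The closest earlier idea is due to \cite{reddi2016}. Their Lyapunov function for nonconvex SVRG adds to the objective the squared distance from the start of the epoch, with a weight that decreases to zero during the epoch. Our weights $c_t$ play the same role. \cite{alghunaim2026} uses a time-varying quadratic to reduce a multi-step analysis of gradient tracking to a one-step inequality. The final average $\bv_K$ is the normalized gradient of \cite{wang2020}. From Zhou and Cong we keep the quadratic upper bound on the objective at the synchronized point, and the comparison of each local gradient with the gradient at that point. What we add is the potential $t\phi_t(\bv_t)$, whose one-step inequality follows from convexity with no auxiliary parameter to tune.

Section 2 fixes the notation and the assumptions. Section 3 states the results and compares the proof with the original one. Section 4 concludes, and section 5 contains the proofs.

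\section{Preliminaries and notations}
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on $\RR^d$. The parameters are:
\begin{itemize}
\item $P$, the number of processors;
\item $K$, the number of local steps in a round, and $N$, the number of rounds;
\item $B_n$ or $B$, the mini-batch size in round $n$;
\item $\gamma_n$ or $\gamma$, the positive stepsize in round $n$.
\end{itemize}
For a tuple $\bu=(\bu^1,\dots,\bu^P)$ of vectors in $\RR^d$, one for each processor, put
$$
\bar\bu=\frac1P\sum_{j=1}^P\bu^j,\qquad |\bu|^2=\frac1P\sum_{j=1}^P\|\bu^j\|_2^2 .
$$
A vector $\bg\in\RR^d$ is identified with the tuple $(\bg,\dots,\bg)$. Then
\begin{equation}
\label{tuple}
\|\bar\bu\|_2\le|\bu|,\qquad |\bu-\bg|^2=\|\bg\|_2^2-2\langle\bg,\bar\bu\rangle+|\bu|^2 .
\end{equation}

The objective $F:\RR^d\to\RR$ is accessed through stochastic gradients $\nabla F(\bw;\xi)$. The four assumptions of \cite{zhou2018} are in force throughout.

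\begin{assumption}
\label{Lipschitz}
$F$ is differentiable, and $\|\nabla F(\bw)-\nabla F(\bw')\|_2\le L\|\bw-\bw'\|_2$ for all $\bw,\bw'\in\RR^d$.
\end{assumption}
Integrating along a segment gives the usual upper bound
\begin{equation}
\label{upper}
F(\bw+\bh)\le F(\bw)+\langle\nabla F(\bw),\bh\rangle+\frac L2\|\bh\|_2^2 .
\end{equation}

\begin{assumption}
\label{lowerbound}
There is a number $F^*$ with $F\ge F^*$ on an open set containing the iterates.
\end{assumption}

\begin{assumption}
\label{unbias}
$\EE_\xi\nabla F(\bw;\xi)=\nabla F(\bw)$ for every $\bw$.
\end{assumption}

\begin{assumption}
\label{variance}
$\EE_\xi\|\nabla F(\bw;\xi)-\nabla F(\bw)\|_2^2\le M$ for every $\bw$.
\end{assumption}

Since $\nabla F$ grows at most linearly, the iterates below have finite second moments, so all the expectations we take are finite.

\section{Main results}
The algorithm is as follows. All the samples $\xi^j_{n,t,s}$ are independent copies of $\xi$.

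\medskip
\begin{algorithm}[H]
choose $\tw_1\in\RR^d$\;
\For{$n=1,\dots,N$}{
each processor $j=1,\dots,P$ sets $\bw^j_{n,0}=\tw_n$ and computes, for $t=0,\dots,K-1$,
$$
\bw^j_{n,t+1}=\bw^j_{n,t}-\frac{\gamma_n}{B_n}\sum_{s=1}^{B_n}\nabla F(\bw^j_{n,t};\xi^j_{n,t,s});
$$
the processors form the average $\tw_{n+1}=\frac1P\sum_{j=1}^P\bw^j_{n,K}$\;
}
\caption{K-AVG}
\label{algorithm}
\end{algorithm}

\subsection{Convergence of K-AVG}
We first state the main theorem of \cite{zhou2018}, which is Theorem 3.1 in their arXiv version.

\begin{theorem}[Zhou and Cong; constant stepsize and batch size]
\label{theorem:fixed}
Run Algorithm \ref{algorithm} with $\gamma_n=\gamma$ and $B_n=B$, where for some $0<\delta<1$,
\begin{equation}
\label{stepsize}
L\gamma K+\frac{L^2\gamma^2(K+1)(K-2)}{2}\le1\qquad\text{and}\qquad L^2\gamma^2\le1-\delta .
\end{equation}
Then for every $N\ge1$,
\begin{equation}
\label{bound}
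\begin{aligned}
\frac1N\EE\sum_{n=1}^N\|\nabla F(\tw_n)\|_2^2
&\le\frac{2(F(\tw_1)-F^*)}{N(K-1+\delta)\gamma}\\
&\quad+\frac{LK\gamma M}{B(K-1+\delta)}\Big(\frac KP+\frac{L(2K-1)(K-1)\gamma}{6}\Big).
\end{aligned}
\end{equation}
\end{theorem}

We prove Theorem \ref{theorem:fixed} in section \ref{proof:fixed}. Its first term leaves little room for lossy estimates. Indeed, for $F(\bw)=\frac L2\|\bw\|_2^2$, $F^*=0$ and $M=0$, a geometric series gives
$$
\sum_{n=1}^\infty\|\nabla F(\tw_n)\|_2^2=\frac{2LF(\tw_1)}{1-(1-L\gamma)^{2K}} .
$$
So $K-1+\delta$ cannot be replaced by anything larger than $(1-(1-L\gamma)^{2K})/(L\gamma)$. At the largest admissible stepsize, $L\gamma K\to\sqrt3-1$ as $K\to\infty$, and this ceiling is about $1.05K$.

\subsection{No bound on the drift is needed}
The original proof has four main steps:
\begin{itemize}
\item an induction showing that the local iterates are identically distributed;
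\item a bound on the drift $\EE\|\bw^j_{n,t}-\tw_n\|_2^2$, by Cauchy--Schwarz and a variance computation;
\item a second bound of the same kind for $\EE\|\tw_{n+1}-\tw_n\|_2^2$;
\item a rearrangement of the resulting double sum of local gradient norms, which shows that their coefficients have the right sign.
\end{itemize}
The first step is not needed here. The other three are replaced by the single line \eqref{key} and the formula for the mean of a quadratic under centered noise. No sum of local gradient norms is formed, so none has to be cancelled.

The proof also explains the form of the theorem. The first condition in \eqref{stepsize} says that the quadratic coefficients of $\phi_t$ add up to at most $1$ for $t\ge2$. The factor $K-1+\delta$ appears because the first local step is credited with $\delta$ and each later step with $1$.

\subsection{The same proof gives a smaller variance term}
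The last step of the proof of Theorem \ref{theorem:fixed} uses $1/t\le1$, only to match the form of \eqref{bound}. To record what it gives without this step, put $H_i=1+\frac12+\dots+\frac1i$ and
$$
V(\gamma)=\frac{L\gamma KH_K}{P}+L^2\gamma^2\sum_{i=1}^{K-1}iH_i .
$$

\begin{theorem}[Varying stepsize and batch size]
\label{theorem:varying}
Run Algorithm \ref{algorithm} with deterministic $\gamma_n$ and $B_n$, where every $\gamma_n$ satisfies \eqref{stepsize} with the same $\delta\in(0,1)$. Then
$$
(K-1+\delta)\,\EE\sum_{n=1}^N\gamma_n\|\nabla F(\tw_n)\|_2^2
\le2(F(\tw_1)-F^*)+M\sum_{n=1}^N\frac{\gamma_nV(\gamma_n)}{B_n}.
$$
\end{theorem}

The proof is in section \ref{proof:varying}. Replacing each $H_i$ by its upper bound $i$ and dividing by $(K-1+\delta)\sum_n\gamma_n$ gives the bound of Zhou and Cong for diminishing stepsizes, their Theorem 3.2. Keeping $H_i$ lowers the variance term by a factor of order $K/\log K$ for large $K$. For smaller stepsizes the logarithm can be removed too.

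\begin{theorem}[Smaller constant stepsize]
\label{theorem:small}
Run Algorithm \ref{algorithm} with $\gamma_n=\gamma$ and $B_n=B$, where $L\gamma K\le1/3$. Then
$$
\frac1N\EE\sum_{n=1}^N\|\nabla F(\tw_n)\|_2^2
\le\frac{2(F(\tw_1)-F^*)}{NK\gamma}+\frac{L\gamma M}{B}\Big(\frac2P+L\gamma(K-1)\Big).
$$
\end{theorem}

The proof is in section \ref{proof:small}. This rate is known. With $1/P$ in place of $2/P$, the right side is the bound of \cite{wangjoshi2018} for the average over all steps, and \cite{wang2020} obtain the same order at the synchronized iterates. We include it to show that the later rates need no drift estimate either.

\section{Conclusion}
The convergence theorem for K-AVG follows, with its exact constants, from a one-step convexity inequality for the running average of the stochastic gradients. The same inequality improves the variance term and recovers the rates of later work. Like the original theorem, our results concern processors that sample from a common distribution, and we make no claim about heterogeneous data.

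\section{Proofs}
\subsection{Proof of Theorem \ref{theorem:fixed}}
\label{proof:fixed}
\begin{proof}
Fix a round $n$ and condition on the earlier rounds. Write $a=L\gamma$ and $\bg=\nabla F(\tw_n)$. Let $\bw_t=(\bw^j_{n,t})_j$ be the tuple of local iterates, $\bg_t=(\nabla F(\bw^j_{n,t}))_j$ their gradients, and $\bg_t+\be_t$ their mini-batch gradients. Given the first $t$ steps, Assumptions \ref{unbias} and \ref{variance} and the independence of the samples show that $\be_t$ has mean zero, and that $|\be_t|^2$ and $\|\bar\be_t\|_2^2$ have means at most $M/B$ and $M/(BP)$, respectively. The running averages $\bv_t=(\tw_n-\bw_t)/(t\gamma)$ satisfy
\begin{equation}
\label{recursion}
\bv_1=\bg+\be_0,\qquad
\bv_{t+1}=\frac{t\bv_t+\bg_t}{t+1}+\frac{\be_t}{t+1},\qquad
|\bg_t-\bg|\le at|\bv_t|,
\end{equation}
the last by Assumption \ref{Lipschitz}.

For $1\le t\le K$ define the convex quadratic
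$$
\phi_t(\bu)=\|\bg\|_2^2-2\langle\bg,\bar\bu\rangle+aK\|\bar\bu\|_2^2+c_t|\bu|^2,
\qquad c_t=a^2\sum_{i=t}^{K-1}i .
$$
Since $c_1=a^2K(K-1)/2$, condition \eqref{stepsize} reads $aK+c_1\le1+a^2\le2-\delta$. In particular $aK+c_t\le1$ for $t\ge2$. With \eqref{tuple}, this gives
\begin{equation}
\label{dominated}
\phi_1(\bg)\le(1-\delta)\|\bg\|_2^2,\qquad
\phi_t(\bu)\le|\bu-\bg|^2\quad(2\le t\le K).
\end{equation}
For $1\le t<K$, we use convexity, then \eqref{dominated} and \eqref{recursion}, and finally $c_t=c_{t+1}+a^2t$:
\begin{equation}
\label{key}
(t+1)\,\phi_{t+1}\Big(\frac{t\bv_t+\bg_t}{t+1}\Big)
\le t\phi_{t+1}(\bv_t)+\phi_{t+1}(\bg_t)
\le t\phi_{t+1}(\bv_t)+a^2t^2|\bv_t|^2
=t\phi_t(\bv_t).
\end{equation}

Adding centered noise to the argument of a quadratic raises its mean by the mean of its second-degree part at the noise. Hence the noise $\be_{t-1}/t$ in $\bv_t$ raises the mean of $t\phi_t$ by
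$$
\frac1t\,\EE\Big[aK\|\bar\be_{t-1}\|_2^2+c_t|\be_{t-1}|^2\Big]\le\nu_t:=\frac{M}{Bt}\Big(\frac{aK}{P}+c_t\Big).
$$
By \eqref{dominated} and \eqref{key}, therefore,
\begin{equation}
\label{onestep}
\EE\phi_1(\bv_1)\le(1-\delta)\|\bg\|_2^2+\nu_1,\qquad
(t+1)\EE\phi_{t+1}(\bv_{t+1})\le t\EE\phi_t(\bv_t)+\nu_{t+1}.
\end{equation}
At the end of the round, $\tw_{n+1}=\tw_n-K\gamma\bar\bv_K$ and $c_K=0$. So \eqref{upper} and \eqref{onestep} give
\begin{equation}
\label{round}
\frac2\gamma\big(\EE F(\tw_{n+1})-F(\tw_n)\big)
\le K\EE\phi_K(\bv_K)-K\|\bg\|_2^2
\le-(K-1+\delta)\|\bg\|_2^2+\sum_{t=1}^K\nu_t .
\end{equation}
Finally, $1/t\le1$ and $\sum_{t=1}^Kc_t=a^2\sum_{i=1}^{K-1}i^2$ yield
$$
\sum_{t=1}^K\nu_t\le\frac{aKM}{B}\Big(\frac KP+\frac{a(2K-1)(K-1)}{6}\Big).
$$
Take total expectations in \eqref{round}, sum over $n=1,\dots,N$, and use $F(\tw_{N+1})\ge F^*$. Dividing by $N(K-1+\delta)$ gives \eqref{bound}.
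\end{proof}

\subsection{Proof of Theorem \ref{theorem:varying}}
\label{proof:varying}
\begin{proof}
Inequality \eqref{round} concerns a single round, so it holds with $\gamma=\gamma_n$ and $B=B_n$. Since $\sum_{t=1}^Kc_t/t=a^2\sum_{i=1}^{K-1}iH_i$, its last term equals $MV(\gamma_n)/B_n$. Multiply by $\gamma_n$, take total expectations, sum over $n$, and use $F(\tw_{N+1})\ge F^*$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:small}}
\label{proof:small}
\begin{proof}
Regard a round as having $2K$ steps, the first $K$ of which are idle. Define $\bv_t$, $c_t$, $\phi_t$ and $\nu_t$ as in section \ref{proof:fixed}, with $2K$ in place of $K$. Then $\bv_K=0$, so $\phi_K(\bv_K)=\|\bg\|_2^2$. For $K<t\le2K$,
$$
2aK+c_t\le2aK+\tfrac32a^2K(K-1)\le\tfrac23+\tfrac16<1,
$$
so $\phi_t(\bu)\le|\bu-\bg|^2$. Thus \eqref{key} and the second inequality of \eqref{onestep} hold for $K\le t<2K$. As in \eqref{round},
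$$
\frac2\gamma\big(\EE F(\tw_{n+1})-F(\tw_n)\big)
\le2K\EE\phi_{2K}(\bv_{2K})-2K\|\bg\|_2^2
\le-K\|\bg\|_2^2+\sum_{t=K+1}^{2K}\nu_t .
$$
In the last sum $1/t\le1/K$ and $c_t\le2Ka^2(2K-t)$, so the sum is at most $\frac MB\big(2aK/P+a^2K(K-1)\big)$. Take total expectations, sum over $n$, use $F(\tw_{N+1})\ge F^*$, and divide by $NK$.
\end{proof}

\begin{thebibliography}{12}

\bibitem[Alghunaim(2026)]{alghunaim2026}
Sulaiman~A. Alghunaim.
\newblock Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis.
\newblock \emph{arXiv preprint arXiv:2608.16271}, 2026.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
Saeed Ghadimi and Guanghui Lan.
\newblock Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\newblock \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
Sai~Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank~J. Reddi, Sebastian~U. Stich, and Ananda~Theertha Suresh.
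\newblock SCAFFOLD: Stochastic controlled averaging for federated learning.
\newblock In \emph{International Conference on Machine Learning}, 2020. arXiv:1910.06378.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
H.~Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Ag\"uera~y Arcas.
\newblock Communication-efficient learning of deep networks from decentralized data.
\newblock In \emph{Artificial Intelligence and Statistics}, 2017.

\bibitem[Reddi et~al.(2016)]{reddi2016}
Sashank~J. Reddi, Ahmed Hefny, Suvrit Sra, Barnab\'as P\'oczos, and Alex Smola.
\newblock Stochastic variance reduction for nonconvex optimization.
\newblock In \emph{International Conference on Machine Learning}, 2016. arXiv:1603.06160.

\bibitem[Robbins and Monro(1951)]{robbins1951}
Herbert Robbins and Sutton Monro.
\newblock A stochastic approximation method.
\newblock \emph{The Annals of Mathematical Statistics}, 22(3):400--407, 1951.

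\bibitem[Stich(2019)]{stich2019}
Sebastian~U. Stich.
\newblock Local SGD converges fast and communicates little.
\newblock In \emph{International Conference on Learning Representations}, 2019. arXiv:1805.09767.

\bibitem[Wang and Joshi(2018)]{wangjoshi2018}
Jianyu Wang and Gauri Joshi.
\newblock Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms.
\newblock \emph{arXiv preprint arXiv:1808.07576}, 2018.

\bibitem[Wang et~al.(2020)]{wang2020}
Jianyu Wang, Qinghua Liu, Hao Liang, Gauri Joshi, and H.~Vincent Poor.
\newblock Tackling the objective inconsistency problem in heterogeneous federated optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2007.07481.

\bibitem[Yu et~al.(2019)]{yu2019}
Hao Yu, Sen Yang, and Shenghuo Zhu.
\newblock Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning.
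\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2019. arXiv:1807.06629.

\bibitem[Zhou and Cong(2018)]{zhou2018}
Fan Zhou and Guojing Cong.
\newblock On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization.
\newblock In \emph{International Joint Conference on Artificial Intelligence}, pages 3219--3227, 2018. arXiv:1708.01012.

\bibitem[Zinkevich et~al.(2010)]{zinkevich2010}
Martin Zinkevich, Markus Weimer, Lihong Li, and Alex~J. Smola.
\newblock Parallelized stochastic gradient descent.
\newblock In \emph{Advances in Neural Information Processing Systems}, pages 2595--2603, 2010.

\end{thebibliography}

\end{document}
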